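\documentclass[reprint,amsmath,amssymb,aps,prx,onecolumn]{revtex4-2}

\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A short proof of out-of-distribution generalisation from low energy coherent states}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
    Weak laser light is the most convenient probe of an optical channel, but the channel may later be used on bright or non-classical light. Pereira, Zhuang, and Banchi showed that such probes are nevertheless enough: two channels that nearly agree on low energy coherent states also nearly agree on any input of bounded energy. Their proof estimates a P-representation one Fock matrix element at a time, using Laguerre polynomials and hypergeometric functions. We give a proof of about a page that uses no special functions. Its main step is to complete a square, which turns a smoothed observable into a weighted average of unitary operators. Both of the original theorems follow from the resulting inequality. The bound for general states comes out tighter, and its side condition is no longer needed.
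\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

An experiment that characterises a continuous variable (CV) channel can only try a small fraction of the possible inputs. The usual choice is coherent states, because a laser produces them and because their exact outputs determine the channel~\cite{lobino,rahimi}. Real data, however, are inexact and are limited to probes below some energy. One would like to know how much such data say about inputs that were never tried, such as Fock states or squeezed states. In learning theory this question is known as out-of-distribution generalisation. For unitaries on qubits, it was studied in Ref.~\cite{caro}.

For arbitrary one-mode channels, the question was answered by Pereira, Zhuang, and Banchi~\cite{pzb}. Their main result has two parts. The first extends an error bound from a disc in phase space to all coherent states, and the second extends it from coherent states to all states of finite energy. The strategy is natural: cut off the photon number of the input and add a little Gaussian noise, so that it becomes a signed mixture of coherent states. The difficulty lies in controlling the weights of this mixture and the disturbance caused by the noise. In Ref.~\cite{pzb}, this takes several appendices of calculations in the Fock basis.

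Here, we keep the cut-off and the noise, and show that those calculations can be dropped. We study the observable that best distinguishes the two channels. After smoothing and damping, this observable is an integral of displaced parity operators, weighted by its own expectation values on coherent states. Parity is unitary, so the triangle inequality bounds the whole operator at once. No result of Ref.~\cite{pzb} is assumed.

Section~\ref{sec: overview} states the two theorems and the inequality that implies them. Section~\ref{sec: proof} proves the inequality, and Sections~\ref{sec: coherent} and~\ref{sec: general} deduce the theorems. Section~\ref{sec: comparison} compares the argument with earlier work, and Section~\ref{sec: conclusion} concludes. The appendices contain two by-products, which the proofs do not use.

\section{Overview}\label{sec: overview}

Let $\Psi$ and $\Phi$ be quantum channels (completely positive, trace preserving maps) from one bosonic mode to a common output system. We think of them as a target channel and a learned model of it. We write $\|\cdot\|_1$ for the trace norm, $\|\cdot\|_\infty$ for the operator norm, and $\|\cdot\|$ for the length of a vector. The mode has annihilation operator $a$, number operator $\hat{n}=a^\dagger a$, displacements $D(z)=e^{za^\dagger-z^*a}$, and coherent states $|\alpha\rangle=D(\alpha)|0\rangle$. The error of the model on a coherent state is
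\begin{equation}
    e(\alpha)=\big\|(\Psi-\Phi)[|\alpha\rangle\langle\alpha|]\big\|_1 ,
\end{equation}
which is a continuous function with values in $[0,2]$.

\subsection{Main results: The generalisation theorems}

The first theorem takes us from low energy coherent states to coherent states of any energy.

\begin{theorem}[Theorem 2 of Ref.~\cite{pzb}]\label{th: coherent}
    Fix $\tau>0$. There is a function $\epsilon(\epsilon_0,x)\geq 0$, defined for $\epsilon_0,x\geq0$ and concave in $x$, with the following properties:
    \begin{enumerate}
        \item Any pair of channels with $e(\alpha)\leq\epsilon_0$ for all $|\alpha|\leq\tau$ obeys $e(\alpha)\leq\epsilon(\epsilon_0,|\alpha|^2)$ for all $\alpha$.
        \item For each $x$, $\epsilon(\epsilon_0,x)$ is non-decreasing in $\epsilon_0$ and tends to $0$ as $\epsilon_0\to0$.
    \end{enumerate}
\end{theorem}

In particular $\epsilon(0,x)=0$, so exact agreement on a disc implies exact agreement everywhere, which is Lemma~1 of Ref.~\cite{pzb}. The second theorem takes us from coherent states to arbitrary inputs.

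\begin{theorem}[Theorem 3 of Ref.~\cite{pzb}]\label{th: general}
    Suppose $e(\alpha)\leq\epsilon(\epsilon_0,|\alpha|^2)$ for all $\alpha$, where $\epsilon$ is any function that is concave in its second argument. Let $M$ be a positive integer and let $0\leq s<\frac12$. Then every state $\rho$ with average photon number $\bar{n}$ obeys
    \begin{equation}
        \|(\Psi-\Phi)[\rho]\|_1 \leq \frac{2(1-s)^{M}M}{s^{M-1}(1-2s)}\, \epsilon\left(\epsilon_0, \frac{s(1-s)(M+1)}{1-2s} \right) + 4\sqrt{s(1+2\bar{n})} + 4\sqrt{\frac{\bar{n}}{M}}.
        \label{eq: original}
    \end{equation}
\end{theorem}

The original statement also requires $\frac{(1-s)(1-2s)}{s(M-1)}>1$. We will not need this condition.

\subsection{Main results: One inequality behind both theorems}

For $t>0$, let $g_t(\alpha)=\frac{1}{\pi t}\exp(-|\alpha|^2/t)$. Under this probability density, $|\alpha|^2$ has mean $t$, $\alpha^2$ has mean $0$, and the region $|\alpha|>\tau$ has probability $\exp(-\tau^2/t)$. The error on any input is controlled by a single Gaussian average of the errors on coherent states.

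\begin{lemma}\label{th: key}
    For $0<s<\frac12$ and a positive integer $M$, define
    \begin{equation}
        v=\frac{2s(1-s)}{1-2s},\qquad C_{s,M}=\frac{2(1-s)^M}{s^{M-1}(1-2s)}.
    \end{equation}
    For any pair of channels and any state $\rho$ with average photon number $\bar{n}$,
    \begin{equation}
        \|(\Psi-\Phi)[\rho]\|_1\leq C_{s,M}\int g_v(\alpha)\,e(\alpha)\,d^2\alpha+4\sqrt{s(1+2\bar{n})}+4\sqrt{\frac{\bar{n}}{M}}.
        \label{eq: key}
    \end{equation}
\end{lemma}

Theorem~\ref{th: coherent} will follow by splitting the integral at $|\alpha|=\tau$, and Theorem~\ref{th: general} by applying Jensen's inequality to it.

\section{Bounding the output distance by a Gaussian average}\label{sec: proof}

We now prove Lemma~\ref{th: key}. Let $O$ be the sign of the Hermitian operator $(\Psi-\Phi)[\rho]$, and let $A=\Psi^\dagger[O]-\Phi^\dagger[O]$, where $\Psi^\dagger$ and $\Phi^\dagger$ are the channels in the Heisenberg picture. Write $Q(\alpha)=\langle\alpha|A|\alpha\rangle$. Let $|\psi\rangle$ be a purification of $\rho$, with all operators acting as the identity on the purifying system. Since $\|O\|_\infty\leq1$,
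\begin{equation}
    \|A\|_\infty\leq2,\qquad |Q(\alpha)|\leq e(\alpha),\qquad \langle\psi|A|\psi\rangle=\|(\Psi-\Phi)[\rho]\|_1 .
\end{equation}
Let $|\varphi\rangle$ be the projection of $|\psi\rangle$ onto photon numbers below $M$, which we do not renormalise, and define the smoothed observable
\begin{equation}
    A_s=\int g_s(z)\,D(z)^\dagger A\,D(z)\,d^2z .
\end{equation}
Integrals of operators are understood through their matrix elements. We first compare $\langle\psi|A|\psi\rangle$ with $\langle\varphi|A_s|\varphi\rangle$, and then bound the latter.

\subsection{The cost of truncating and smoothing}

Markov's inequality gives $\|\psi-\varphi\|^2\leq\bar{n}/M$. Applying $|e^{ix}-1|\leq|x|$ to the self-adjoint generator of $D(z)$ gives $\|\varphi-D(z)\varphi\|\leq\|(za^\dagger-z^*a)\varphi\|$. When we square this and average over $z$, the cross terms vanish, leaving
\begin{equation}
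    \int g_s(z)\,\|\varphi-D(z)\varphi\|^2\,d^2z\leq s\big(\|a^\dagger\varphi\|^2+\|a\varphi\|^2\big)\leq s(1+2\bar{n}).
\end{equation}
Any vector $\chi$ of length at most $1$ obeys $|\langle\psi|A|\psi\rangle-\langle\chi|A|\chi\rangle|\leq2\|A\|_\infty\|\psi-\chi\|\leq4\|\psi-\varphi\|+4\|\varphi-\chi\|$. Take $\chi=D(z)\varphi$ and average over $z$. By the Cauchy--Schwarz inequality,
\begin{equation}
    \langle\psi|A|\psi\rangle\leq\langle\varphi|A_s|\varphi\rangle+4\sqrt{s(1+2\bar{n})}+4\sqrt{\frac{\bar{n}}{M}}.
    \label{eq: cost}
\end{equation}

\subsection{The smoothed observable as an average of parities}\label{sec: parity}

Put $\lambda=\frac{s}{1-s}<1$. We use the damping operator $K=\lambda^{\hat{n}/2}$ and the displaced parity operator $\Pi(\gamma)=D(\gamma)(-1)^{\hat{n}}D(\gamma)^\dagger$, which is unitary. For a coherent state $|\beta\rangle$,
\begin{equation}
    K|\beta\rangle=\exp\big[-\tfrac12(1-\lambda)|\beta|^2\big]\,|\sqrt{\lambda}\beta\rangle,\qquad
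    \langle\beta|\Pi(\gamma)|\beta\rangle=\langle\beta-\gamma|\gamma-\beta\rangle=\exp\big[-2|\beta-\gamma|^2\big].
    \label{eq: actions}
\end{equation}
With $c=\frac{1}{2\sqrt{s(1-s)}}$, we claim that
\begin{equation}
    KA_sK=\frac{v}{s}\int g_v(\alpha)\,Q(\alpha)\,\Pi(c\alpha)\,d^2\alpha .
    \label{eq: identity}
\end{equation}

Both sides are bounded operators. A bounded operator $X$ is determined by the values $\langle\beta|X|\beta\rangle$, since its matrix elements can be read off from the Taylor series $\exp(|\beta|^2)\langle\beta|X|\beta\rangle=\sum_{m,n}\langle m|X|n\rangle\beta^{*m}\beta^n/\sqrt{m!n!}$. It is therefore enough to compare expectation values on $|\beta\rangle$. By Eq.~(\ref{eq: actions}), and substituting $\alpha=z+\sqrt{\lambda}\beta$ on the left, the two sides give
\begin{equation*}
    \frac{1}{\pi s}\int Q(\alpha)\exp\bigg[-(1-\lambda)|\beta|^2-\frac{|\alpha-\sqrt{\lambda}\beta|^2}{s}\bigg]d^2\alpha
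    \quad\text{and}\quad
    \frac{1}{\pi s}\int Q(\alpha)\exp\bigg[-\frac{|\alpha|^2}{v}-2|\beta-c\alpha|^2\bigg]d^2\alpha .
\end{equation*}
The exponents are equal, because the coefficients of $|\beta|^2$, $\mathrm{Re}[\alpha^*\beta]$, and $|\alpha|^2$ agree:
\begin{equation*}
    1-\lambda+\frac{\lambda}{s}=2,\qquad \frac{\sqrt{\lambda}}{s}=2c,\qquad \frac1s=\frac1v+2c^2 .
\end{equation*}
This proves Eq.~(\ref{eq: identity}).

Since $|\varphi\rangle$ contains at most $M-1$ photons, we can write $|\varphi\rangle=K|\xi\rangle$ with $\|\xi\|^2\leq\lambda^{1-M}$. Using $\|\Pi(c\alpha)\|_\infty=1$ and $|Q(\alpha)|\leq e(\alpha)$ in Eq.~(\ref{eq: identity}), we get
\begin{equation}
    \langle\varphi|A_s|\varphi\rangle\leq\lambda^{1-M}\|KA_sK\|_\infty\leq\lambda^{1-M}\,\frac{v}{s}\int g_v(\alpha)\,e(\alpha)\,d^2\alpha .
    \label{eq: norm}
\end{equation}
The prefactor is exactly $C_{s,M}$, so Eqs.~(\ref{eq: cost}) and~(\ref{eq: norm}) prove Lemma~\ref{th: key}. \hfill$\square$

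\section{Out-of-distribution generalisation for coherent states}\label{sec: coherent}

To prove Theorem~\ref{th: coherent}, suppose $e(\alpha)\leq\epsilon_0$ for $|\alpha|\leq\tau$. Since $e(\alpha)\leq2$ elsewhere, the integral in Eq.~(\ref{eq: key}) is at most $\epsilon_0+2\exp(-\tau^2/v)$. Hence every state with average photon number $\bar{n}$ obeys $\|(\Psi-\Phi)[\rho]\|_1\leq\epsilon(\epsilon_0,\bar{n})$, where
\begin{equation}
    \epsilon(\epsilon_0,x)=\inf_{0<s<\frac12,\;M\geq1}\bigg\{C_{s,M}\big[\epsilon_0+2\exp(-\tau^2/v)\big]+4\sqrt{s(1+2x)}+4\sqrt{\frac{x}{M}}\bigg\}.
    \label{eq: epsilon}
\end{equation}
Taking $\rho=|\alpha\rangle\langle\alpha|$ gives the first property. Each expression in braces is concave in $x$ and non-decreasing in $\epsilon_0$, so the same is true of the infimum.

For the limit, fix $x$ and $\delta>0$. Choose $M$ so that the last term is below $\delta$. As $s\to0$ at this $M$, we have $C_{s,M}=\mathcal{O}[s^{1-M}]$ and $v\sim2s$, so we can choose $s$ with $2C_{s,M}\exp(-\tau^2/v)+4\sqrt{s(1+2x)}<\delta$. Then $\epsilon(\epsilon_0,x)<3\delta$ whenever $\epsilon_0<\delta/C_{s,M}$. This proves Theorem~\ref{th: coherent}. \hfill$\square$

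Because Eq.~(\ref{eq: epsilon}) applies to every input, it also takes us from low energy coherent states to non-classical states in a single step.

\section{Out-of-distribution generalisation for general states}\label{sec: general}

To prove Theorem~\ref{th: general}, let $\epsilon$ now be any concave bound as in its statement, and first take $s>0$. By Jensen's inequality, the integral in Eq.~(\ref{eq: key}) is at most $\epsilon(\epsilon_0,v)$. Thus
\begin{equation}
    \|(\Psi-\Phi)[\rho]\|_1 \leq \frac{2(1-s)^{M}}{s^{M-1}(1-2s)}\, \epsilon\left(\epsilon_0, \frac{2s(1-s)}{1-2s} \right) + 4\sqrt{s(1+2\bar{n})} + 4\sqrt{\frac{\bar{n}}{M}}.
    \label{eq: improved}
\end{equation}
This is Eq.~(\ref{eq: original}) with the factor of $M$ removed and with $M+1$ replaced by $2$ in the argument of $\epsilon$. A non-negative concave function on $[0,\infty)$ is non-decreasing, so Eq.~(\ref{eq: improved}) implies Eq.~(\ref{eq: original}).

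At $s=0$, the prefactor in Eq.~(\ref{eq: original}) is infinite and there is nothing to prove, unless $M=1$. In that case, we let $s\to0$ in Eq.~(\ref{eq: key}). By continuity, its first term tends to $2e(0)\leq2\epsilon(\epsilon_0,0)$, as required. This proves Theorem~\ref{th: general}. \hfill$\square$

\section{Comparison with existing works}\label{sec: comparison}

Theorems~\ref{th: coherent} and~\ref{th: general} are due to Pereira, Zhuang, and Banchi~\cite{pzb}. We have also taken three ideas from them: combining a photon number cut-off with additive Gaussian noise, using Jensen's inequality, and using the trivial bound of $2$ outside the training disc. What differs is how the estimates are obtained.

In Ref.~\cite{pzb}, the smoothed P-representation of each $|m\rangle\langle n|$ is written in terms of a generalised Laguerre polynomial and bounded with Szeg\H{o}'s inequality. The resulting matrix of bounds is then controlled through its row sums, using Gautschi's inequality (Appendices E, F, and H there). Eq.~(\ref{eq: identity}) replaces all of this. To see the connection, note that $\langle m|\Pi(\gamma)|m\rangle=(-1)^m\exp(-2|\gamma|^2)\mathrm{L}_m[4|\gamma|^2]$, so the bound $|\mathrm{L}_m[x]|\leq\exp(x/2)$ is the diagonal part of the statement that parity has norm $1$. Indeed, $C_{s,M}$ is the constant found in Ref.~\cite{pzb} for the single Fock state $|M-1\rangle$. The extra factor of $M$ and the side condition arise there from summing over matrix elements.

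Two further calculations are removed. The cost of the noise is found in Appendix G of Ref.~\cite{pzb} by expanding a fidelity in hypergeometric functions and showing that the neglected terms have a positive sum. Eq.~(\ref{eq: cost}) gives the same constants from a second moment. The theorem for coherent states is proven in Appendix I of Ref.~\cite{pzb} with a double series of incomplete gamma functions, followed by a concave hull. Here it needs only the tail of one Gaussian.

Our tools are standard in quantum optics. Gaussian smoothings of the P-representation are the ordered quasiprobabilities of Cahill and Glauber~\cite{cahill}, and the expectation value of displaced parity is, up to normalisation, the Wigner function~\cite{cahill,grossmann,royer}. In that language, Eq.~(\ref{eq: identity}) says that the smoothed P-representation of a truncated state $\sigma$ is a Gaussian multiplied by a rescaled Wigner function of $K^{-1}\sigma K^{-1}$. It is a rearrangement of the Cahill--Glauber kernel, and our contribution is its use in this problem. The operator $K^{-1}$ is the noiseless amplifier, whose action in phase space is studied in Ref.~\cite{walk}. Bounding an operator norm by a Gaussian smoothing of a phase space symbol is also a familiar idea in the theory of Toeplitz operators~\cite{berger}.

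The estimates leading to Eq.~(\ref{eq: cost}) are of a kind that is routine for energy-constrained norms~\cite{winter,shirokov,becker}. Zartab, Shojaee, and Rahimi-Keshari~\cite{zartab} used random displacements to regularise the P-representation for process tomography, and bounded the loss of fidelity this causes. More recently, Zhao and Zhuang~\cite{zhao} gave protocols for learning multimode unitaries from coherent probes. Their guarantees concern particular protocols for unitaries, whereas the theorems above hold for any pair of channels, however the model was obtained.

\section{Conclusion}\label{sec: conclusion}

Out-of-distribution generalisation from low energy coherent states follows from a second moment estimate and one operator identity, Eq.~(\ref{eq: identity}). Together, these give both of the general theorems of Ref.~\cite{pzb}, with a tighter bound in the second.

Since the argument avoids estimating individual matrix elements, it is easy to adapt. Appendix~\ref{app: idlers} extends it to idlers and to several modes, as proposed in Ref.~\cite{pzb}. Appendix~\ref{app: tightness} shows that Eq.~(\ref{eq: epsilon}) has the best possible dependence on $\epsilon_0$, up to a constant, amongst bounds that use only the average energy of the input. A faster rate therefore requires more information about the input or about the channels.

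\appendix

\section{Idlers and multimode channels}\label{app: idlers}

Lemma~\ref{th: key} holds unchanged for $\|((\Psi-\Phi)\otimes\mathrm{id})[\rho]\|_1$, where $\rho$ is a joint state of the mode and an arbitrary idler, and $\bar{n}$ counts only the photons in the mode. In this case, $O$ and $A$ also act on the idler, and $Q(\alpha)=\langle\alpha|A|\alpha\rangle$ is a Hermitian operator on the idler. For any unit idler vector $|u\rangle$,
\begin{equation}
    |\langle u|Q(\alpha)|u\rangle|=\big|\mathrm{Tr}\big[O\,\big((\Psi-\Phi)[|\alpha\rangle\langle\alpha|]\otimes|u\rangle\langle u|\big)\big]\big|\leq e(\alpha),
\end{equation}
so $\|Q(\alpha)\|_\infty\leq e(\alpha)$. The proof of Eq.~(\ref{eq: identity}) applies to any bounded operator on the mode, and hence to each block $\langle u|A|u'\rangle$. The identity therefore holds with $\Pi(c\alpha)\otimes Q(\alpha)$ in the integrand, and Eqs.~(\ref{eq: cost}) and~(\ref{eq: norm}) follow as before. Consequently, Eqs.~(\ref{eq: epsilon}) and~(\ref{eq: improved}) also bound the energy-constrained diamond norm~\cite{winter,shirokov}.

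For $k$ input modes, take $\alpha,\beta,z\in\mathbb{C}^k$, let $\hat{n}$ be the total photon number, and let $g_t$, $D$, and $\Pi$ be products over the modes. The exponents in Section~\ref{sec: parity} agree mode by mode, so Eq.~(\ref{eq: identity}) holds with prefactor $(v/s)^k$. The second moment is at most $s\sum_j(\|a_j^\dagger\varphi\|^2+\|a_j\varphi\|^2)\leq s(k+2\bar{n})$. Lemma~\ref{th: key} thus holds with $C_{s,M}$ replaced by $(v/s)^k\lambda^{1-M}$ and $1+2\bar{n}$ replaced by $k+2\bar{n}$.

\section{Tightness of the bound}\label{app: tightness}

Fix $\tau>0$ and $\bar{n}>0$, and let $L=\log(1/\epsilon_0)\to\infty$. In Eq.~(\ref{eq: epsilon}), choose $s$ so that $v=\tau^2/L$, which gives $s\sim\tau^2/(2L)$, and choose $M=\lfloor L/(2\log L)\rfloor$. Then $\log C_{s,M}=(\frac12+o(1))L$, so the first term is $3C_{s,M}\epsilon_0=\epsilon_0^{1/2+o(1)}$. The last term dominates, and
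\begin{equation}
    \epsilon(\epsilon_0,\bar{n})=\mathcal{O}\Bigg[\sqrt{\frac{\log L}{L}}\Bigg].
    \label{eq: rate}
\end{equation}

For a matching example, let $\Psi$ be the identity and let $\Phi$ apply the unitary $U=I-2|m\rangle\langle m|$, where $|m\rangle$ is the Fock state with $m=\lceil3L/\log L\rceil$. For $|\alpha|\leq\tau$, Stirling's formula gives
\begin{equation}
    e(\alpha)\leq2\big\|(I-U)|\alpha\rangle\big\|\leq\frac{4\tau^m}{\sqrt{m!}}=\epsilon_0^{3/2+o(1)},
\end{equation}
which is below $\epsilon_0$ for large $L$. The input $\sqrt{1-p}\,|0\rangle+\sqrt{p}\,|m\rangle$, with $p=\bar{n}/m$, has average photon number $\bar{n}$. Its two outputs are pure and have overlap $1-2p$, so they differ by $4\sqrt{p(1-p)}$ in trace norm. This is of order $\sqrt{\log L/L}$, matching Eq.~(\ref{eq: rate}).

\begin{thebibliography}{99}

\bibitem{lobino} M. Lobino, D. Korystov, C. Kupchak, E. Figueroa, B. C. Sanders, and A. I. Lvovsky, Complete characterization of quantum-optical processes, Science \textbf{322}, 563 (2008).

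\bibitem{rahimi} S. Rahimi-Keshari, A. Scherer, A. Mann, A. T. Rezakhani, A. I. Lvovsky, and B. C. Sanders, Quantum process tomography with coherent states, New J. Phys. \textbf{13}, 013006 (2011).

\bibitem{caro} M. C. Caro, H.-Y. Huang, N. Ezzell, J. Gibbs, A. T. Sornborger, L. Cincio, P. J. Coles, and Z. Holmes, Out-of-distribution generalization for learning quantum dynamics, Nat. Commun. \textbf{14}, 3751 (2023).

\bibitem{pzb} J. L. Pereira, Q. Zhuang, and L. Banchi, Out-of-distribution generalisation for learning quantum channels with low energy coherent states, arXiv:2502.04454 (2025). Statements and numbering refer to the revised version, in which Theorem 3 has free parameters $s$ and $M$.

\bibitem{cahill} K. E. Cahill and R. J. Glauber, Ordered expansions in boson amplitude operators, Phys. Rev. \textbf{177}, 1857 (1969); Density operators and quasiprobability distributions, Phys. Rev. \textbf{177}, 1882 (1969).

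\bibitem{grossmann} A. Grossmann, Parity operator and quantization of $\delta$-functions, Commun. Math. Phys. \textbf{48}, 191 (1976).

\bibitem{royer} A. Royer, Wigner function as the expectation value of a parity operator, Phys. Rev. A \textbf{15}, 449 (1977).

\bibitem{walk} N. Walk, A. P. Lund, and T. C. Ralph, Non-deterministic noiseless amplification via non-symplectic phase space transformations, arXiv:1211.3794 (2012).

\bibitem{berger} C. A. Berger and L. A. Coburn, Heat flow and Berezin--Toeplitz estimates, Amer. J. Math. \textbf{116}, 563 (1994).

\bibitem{winter} A. Winter, Energy-constrained diamond norm with applications to the uniform continuity of continuous variable channel capacities, arXiv:1712.10267 (2017).

\bibitem{shirokov} M. E. Shirokov, Energy-constrained diamond norms and their use in quantum information theory, arXiv:1706.00361 (2017).

\bibitem{becker} S. Becker, N. Datta, L. Lami, and C. Rouz\'e, Energy-constrained discrimination of unitaries, quantum speed limits and a Gaussian Solovay--Kitaev theorem, arXiv:2006.06659 (2020).

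\bibitem{zartab} M. Zartab, E. Shojaee, and S. Rahimi-Keshari, Filter functions for the Glauber--Sudarshan $P$-function regularization, arXiv:2206.05594 (2022).

\bibitem{zhao} X. Zhao and Q. Zhuang, Efficient learning of bosonic unitaries beyond the Gaussian class, arXiv:2607.27534 (2026).

\end{thebibliography}

\end{document}
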